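# When the Neyman Allocation Is Bayes Optimal for Treatment Choice: An Exact Criterion for Atomless I.I.D. Priors and Unequal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato (2025) shows that, for two treatments with exponential family outcomes and a prior with a continuous density, the Neyman allocation asymptotically minimizes Bayes regret. We determine how far the assumption on the prior can be weakened when the two means are independent draws from an atomless distribution on a compact interval, up to a positive continuous reweighting. Let $C(r)$ be the probability that two such draws are within $r$ of each other. If the two variance functions differ throughout the support, then the Neyman allocation is asymptotically Bayes optimal if and only if $C(2r)/C(r)\to2$ as $r\to0$. The negative half holds for every final choice rule. Every square-integrable density meets the criterion, and a beta distribution meets it exactly when both shape parameters are at least $1/2$. With unequal variances and a generic density in $L^q$, $1\le q<2$, a given Neyman allocation loses an unbounded factor. We also treat finite budgets for Gaussian outcomes with unequal variances and divisible samples. Among independent priors under which either treatment can be best, the Neyman allocation is optimal on an interval of budgets exactly for normal priors with variances proportional to the outcome standard deviations.

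## 1 Introduction

The Neyman allocation divides a sample between two treatments in proportion to their standard deviations. Kato (2025) shows that it is asymptotically Bayes optimal for choosing the better treatment. His experiment does not use the prior, and his only requirement on the prior is continuity of its density. It is therefore natural to ask whether that requirement is needed at all.

We show that some requirement is needed, and we find the exact one for a class of priors that includes all atomless i.i.d. priors. It concerns the frequency of near ties: doubling the tolerance for a tie must asymptotically double its probability.

Sections 3 and 4 define the experiments and the model. Section 5 gives lower bounds, and Section 6 gives the matching upper bound and the characterization. Section 7 treats finite budgets. Proofs are in the appendices.

### 1.1 Setup

Treatment $d\in\{1,0\}$ has outcome distribution $P_{d,\mu_d}$, with mean $\mu_d$ in a compact interval $\mathcal M$ and variance $\sigma_d^2(\mu_d)$. We write
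$$\mu=(\mu_1,\mu_0),\qquad \Delta=\mu_1-\mu_0,\qquad S=\sigma_1+\sigma_0,\qquad w_d=\sigma_d/S .$$
Here $S$ and $w_d$ are functions on $\mathcal M$.

**Adaptive experiment.** In round $i=1,\dots,T$, the experimenter assigns a treatment $D_i$ using the past data and observes a fresh outcome $Y_i$ from it. After round $T$, the experimenter chooses a treatment $\hat d_T$. Randomization is allowed. An experiment $\delta$ specifies these rules for every $T$. It has *$k$ stages* if the rounds form $k$ blocks and the assignments in each block are fixed at its start.

**Regret.** Let $\beta_T(\mu)=\mathbb P_\mu(\hat d_T=1)$, and let $e_T(\mu)$ be the probability of choosing the worse treatment. For a prior $H$, the Bayes regret is
$$B_T(\delta)=\int|\Delta|\,e_T(\mu)\,dH(\mu).$$
Its infimum over all experiments is $B_T^*$, and its infimum over experiments with at most three stages is $B_T^{(3)}$. We call $\delta$ *asymptotically Bayes optimal* if $B_T(\delta)/B_T^*\to1$.

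**Notation.** $N_{d,T}$ counts the assignments of treatment $d$. The *empirical success rule* chooses the larger sample mean. $\Phi$ is the standard normal distribution function, and $\phi_s$ is the $N(0,s)$ density. Positive constants $c,K$ may change between lines.

### 1.2 Contributions

Suppose $H$ has a positive continuous density with respect to $\Pi\otimes\Pi$, where $\Pi$ is a distribution on $\mathcal M$. Put
$$C(r)=(\Pi\otimes\Pi)\{|\Delta|\le r\}.$$
Our main result, Corollary 6.2, assumes that $\Pi$ is atomless and that $\sigma_1\ne\sigma_0$ at every point of its support. It states that the Neyman allocation is asymptotically Bayes optimal if and only if
$$\lim_{r\downarrow0}\frac{C(2r)}{C(r)}=2. \tag{1}$$
Under (1), the optimal regret is asymptotic to
$$b_T=\frac1{4\sqrt T}\int S(\mu_1)^2\,\mathbf 1\{|\Delta|\le T^{-1/2}\}\,dH(\mu). \tag{2}$$
For uniform $\Pi$, this recovers Kato's constant. In general, $b_T$ need not have order $1/T$.

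When (1) fails, no choice rule can repair the allocation, even one that uses the prior. For beta priors with a shape parameter below $1/2$, the loss persists at all large budgets. The same holds for a spike-and-slab prior. For other priors the loss is unbounded (Theorem 5.3).

The proof also yields a finite-budget result for Gaussian outcomes with divisible samples (Theorem 7.1). It characterizes optimality of the Neyman allocation for general, possibly dependent, priors.

## 2 Literature review

**Bayes regret in treatment choice.** Komiyama, Ariu, Kato and Qin (2023) obtain the rate $1/T$ for Bernoulli outcomes, with bounds that match up to a constant factor. Kato (2025) gives the exact constant for two treatments. Both assume uniformly continuous prior densities, following Lai (1987). We know of no earlier necessary condition on the prior. Our proofs do not use their theorems.

**Priors for which adaptation is useless.** Adusumilli (2022) proves minimax optimality of the Neyman allocation with a two-point prior under which both treatments are equally informative. We use his idea in Lemma A.1(c) and in the sufficiency part of Theorem 7.1. For normal priors and two Gaussian sources, deterministic allocations are shown to be optimal by Frazier, Powell and Dayanik (2008), Fudenberg, Strack and Strzalecki (2018), and Liang, Mu and Syrgkanis (2022). The "if" part of Theorem 7.1(ii) is thus known, and our contribution there is the converse.

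**Other comparisons of allocations.** Kaufmann, Cappé and Garivier (2016) show that the Neyman allocation has the best error exponent for two Gaussian treatments with known variances. Imbens, Qin and Wager (2025) show that adaptation improves on uniform randomization with three or more treatments. Our gains occur with two treatments and known variance functions.

**Tools.** We compare experiments by a last-step look-ahead, as in the knowledge gradient method of Frazier et al. (2008). The rescaling of priors follows the idea of tangent measures (Preiss, 1987), and the selection of scales follows that of Pólya peaks (Drasin and Shea, 1972). Localization by a pilot estimate is due to Le Cam (1986).

## 3 Neyman experiments and a competitor

### 3.1 Neyman experiments

**Definition 3.1.** An allocation rule is a *Neyman allocation* if
$$\sup_{x\in\mathcal M}\mathbb E_{(x,x)}\big|N_{1,T}/T-w_1(x)\big|\to0 .$$
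A *Neyman experiment* is a Neyman allocation followed by any choice rule.

The definition restricts only the limiting shares at tied means. An example is the following version of Kato's two-stage design. Split a fraction $\rho\le2\min_{d,x}w_d(x)$, $0<\rho<1$, of the budget equally, and estimate $w_1$ by $\hat w$ from the sample standard deviations. Afterwards, assign treatment 1 with probability $(\hat w-\rho/2)/(1-\rho)$, clipped to $[0,1]$.

### 3.2 The switching experiment

We define the competitor in the *divisible Gaussian model*. Here $\sigma=(\sigma_1,\sigma_0)$ is constant, the means are $x\in\mathbb R^2$, and $\Delta=x_1-x_0$. A real budget $n$ is spent in finitely many adaptively chosen batches. A batch of size $q>0$ from treatment $d$ has sample mean $N(x_d,\sigma_d^2/q)$.

Regret is the integral of the error probability against $G=|\Delta|H$, so we work with $G$. A measure is *tempered* if it integrates $(1+|x|)^{-k}$ for some $k$. For tempered $G$ and sample sizes $\mathbf n=(n_1,n_0)$, define
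$$u_{\mathbf n}(y)=\int\operatorname{sgn}(\Delta)\prod_{d}\phi_{\sigma_d^2/n_d}(y_d-x_d)\,G(dx).$$
Given sample means $y$, the Bayes choice is treatment 1 when $u_{\mathbf n}(y)>0$. For finite $G$, the Neyman sizes $\mathbf n=(nw_1,nw_0)$ with this choice have regret
$$R(G,\sigma)=G\{\Delta>0\}-\int u_{\mathbf n}^+\,dy .$$

Fix an index $j=(n,\varepsilon,d)$ with $0<\varepsilon<1$. The experimenter first samples $\mathbf n^\circ=(1-\varepsilon)\mathbf n$ and observes means $y$. The remaining $\varepsilon n$ is then used in one of two ways. It either completes the Neyman sizes $\mathbf n$, or goes entirely to treatment $d$, giving sizes $\mathbf n'$. For $\mathbf k\in\{\mathbf n,\mathbf n'\}$, put
$$V_{\mathbf k}(y)=\mathbb E\,u_{\mathbf k}^+(y+\zeta_{\mathbf k}),\qquad \zeta_{\mathbf k}\sim N\Big(0,\operatorname{diag}\big(\sigma_a^2/n_a^\circ-\sigma_a^2/k_a\big)_{a=1,0}\Big),$$
$$g_j=(V_{\mathbf n'}-V_{\mathbf n})^+,\qquad \operatorname{Gain}_j(G,\sigma)=\int g_j\,dy .$$
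The *switching experiment* moves to $\mathbf n'$ exactly when $g_j(y)>0$. It ends with the Bayes choice.

**Lemma 3.2.** For finite $G$, the switching experiment has regret $R(G,\sigma)-\operatorname{Gain}_j(G,\sigma)$.

*Proof.* For fixed final sizes $\mathbf k$, the first-stage means equal the final means plus an independent copy of $\zeta_{\mathbf k}$. Hence switching on a set $A$ gives regret $G\{\Delta>0\}-\int_AV_{\mathbf n'}-\int_{A^c}V_{\mathbf n}$. Now use $\int V_{\mathbf n}=\int u_{\mathbf n}^+$. ∎

## 4 Outcome models and priors

The following assumptions hold throughout Sections 5 and 6.

**Assumption 4.1.** The compact interval $\mathcal M$ has positive length. For each $d$, the distributions $P_{d,x}$, $x\in\mathcal M$, belong to a nondegenerate one-parameter canonical exponential family. Their natural parameters $\theta_d(x)$ lie in the interior of the natural parameter space.

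This is Kato's outcome model without its sub-Gaussian requirement. The two families may differ. The functions $\sigma_d$ are smooth and positive, and $\theta_d'=\sigma_d^{-2}$.

**Assumption 4.2.** The prior is $H(d\mu)=h(\mu)\,\Pi(d\mu_1)\Pi(d\mu_0)$. Here $\Pi$ is a nondegenerate distribution on $\mathcal M$, and $h$ is continuous and positive on $\mathcal M^2$.

The choice $h=1$ gives i.i.d. priors. The choice of uniform $\Pi$ gives all priors with a positive continuous joint density.

## 5 Lower bounds

### 5.1 A lower bound for all experiments

**Theorem 5.1.** If (1) holds, then $B_T^*\ge(1-o(1))\,b_T$.

### 5.2 Lower bounds for Neyman experiments

**Theorem 5.2.** Suppose that $\Pi$ is atomless and that $\sigma_1(x)\ne\sigma_0(x)$ for all $x\in\operatorname{supp}\Pi$. If (1) fails, then every Neyman experiment $\delta$ satisfies
$$\limsup_{T\to\infty}\,B_T(\delta)/B_T^{(3)}>1 .$$

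The loss can persist at every large budget, and it can be arbitrarily large.

**Theorem 5.3.** Suppose that $\sigma_1(x)\ne\sigma_0(x)$ for all $x\in\mathcal M$.

(i) Let $\Pi$ be a $\mathrm{Beta}(a,b)$ distribution rescaled to $\mathcal M$ with $\min(a,b)<1/2$, or a nontrivial mixture of an interior point mass and the uniform distribution. Then every Neyman experiment satisfies $\liminf_TB_T(\delta)/B_T^{(3)}>1$.

(ii) Fix a Neyman allocation and $q\in[1,2)$, and let $h=1$. Let $B_T^{\mathrm N}$ be the regret of this allocation with the Bayes choice. Among the probability densities for $\Pi$ in $L^q(\mathcal M)$, those with $\limsup_TB_T^{\mathrm N}/B_T^*=\infty$ contain a dense $G_\delta$ set.

### 5.3 Approach to the proof

Condition (1) implies that $\Pi$ looks uniform at scale $T^{-1/2}$ around a typical near tie. A two-point bound then gives Theorem 5.1 (Appendix B).

For Theorem 5.2, we magnify the prior around near ties. If switching gains nothing for the magnified prior, then the boundary of the Bayes choice is a straight line. For independent means, this makes the two posterior mean functions translates of each other. As the budget varies, they solve Burgers-type equations with different viscosities, and this forces the magnified prior to be uniform (Appendix C). Appendix D transfers this conclusion to the original model and to all small scales.

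## 6 Upper bound and asymptotic optimality

**Theorem 6.1.** Suppose (1) holds. Let $\delta$ consist of a Neyman allocation with $\min_dN_{d,T}\ge cT$ for all large $T$, followed by the empirical success rule. Then $B_T(\delta)\le(1+o(1))\,b_T$.

Theorems 5.1, 5.2 and 6.1 give the main result.

**Corollary 6.2 (Characterization).** Suppose that $\Pi$ is atomless and that $\sigma_1\ne\sigma_0$ at every point of its support. The following are equivalent.

1. Some Neyman experiment is asymptotically Bayes optimal.
2. Every experiment of the form in Theorem 6.1 is asymptotically Bayes optimal.
3. $C(2r)/C(r)\to2$ as $r\downarrow0$.

In that case, $B_T^*\sim b_T$.

**Square-integrable densities.** If $\Pi$ has a density $p\in L^2$, the difference of two draws has a continuous density, so $C(r)\sim2r\|p\|_2^2$. Thus (1) holds, and (B.3) below gives
$$TB_T^*\to\frac12\int h(x,x)S(x)^2p(x)^2\,dx .$$
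By Theorem 5.3(ii), the exponent 2 cannot be lowered.

**Beta priors.** Let $a\le b$. Then $C(r)$ is asymptotic to a constant times $r$ if $a>1/2$, times $r\log(1/r)$ if $a=1/2$, and times $r^{2a}$ if $a<1/2$. So (1) holds exactly when $a\ge1/2$. At $a=1/2$, the optimal regret has order $(\log T)/T$.

**Singular priors.** Condition (1) implies $\log C(r)/\log r\to1$, which excludes the Cantor distribution. Some singular priors do satisfy it. Let the binary digits of a point of $[0,1]$ be independent, with digit $k$ equal to one with probability $\frac12\{1+(k+1)^{-1/2}\}$. This law is singular by Kakutani (1948).

To check (1), fix $L$ and cut $[0,1]$ into dyadic cells of length $\lambda$, where $2^{-L-1}<r/\lambda\le2^{-L}$. Let $\pi_i$ be their masses. The rescaled conditional law is the same in every cell and tends to the uniform law as $r\to0$. Counting pairs in equal and adjacent cells gives
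$$C(s)=\{2s/\lambda+O(4^{-L})+o(1)\}\sum_i\pi_i^2\qquad(s=r,2r).$$
Let $r\to0$ and then $L\to\infty$.

## 7 On exact optimality at finite budgets

**Theorem 7.1.** In the divisible Gaussian model, let $H$ be any prior on $\mathbb R^2$ with $\int|\Delta|\,dH<\infty$, $H\{\Delta>0\}>0$ and $H\{\Delta<0\}>0$.

(i) The Neyman sizes $\mathbf n$ with the Bayes choice are Bayes optimal at budget $n$ if and only if $\{u_{\mathbf n}=0\}$ is a line on which $y_1-y_0$ or $y_1+y_0$ is constant. Otherwise some switching experiment is strictly better.

(ii) Suppose that $\sigma_1\ne\sigma_0$ and that the means are independent under $H$. Optimality holds for all $n$ in some open interval if and only if both marginals are normal, with variances in the ratio $\sigma_1:\sigma_0$.

Part (i) also shows why Corollary 6.2 needs unequal variances. If $\sigma_1=\sigma_0$ and $H$ is exchangeable, then $u_{\mathbf n}$ vanishes on the diagonal. Equal allocation with the empirical success rule is then exactly optimal for every even $T$. For i.i.d. $\mathrm{Beta}(1/4,1/4)$ means, its regret is asymptotic to $cT^{-3/4}$. Discarding one observation at odd $T$ therefore gives an asymptotically optimal Neyman experiment, although (1) fails.

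## 8 Conclusion

For the atomless priors of Assumption 4.2 and unequal variances, condition (1) is the exact limit of Bayes optimality of the Neyman allocation. When it holds, knowing the prior has no first-order value. When it fails, the allocation itself must change. We have not characterized asymptotic optimality for general priors with atoms, or for priors outside Assumption 4.2.

## References

- Adusumilli, K. (2022). Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527.
- Drasin, D. and Shea, D. F. (1972). Pólya peaks and the oscillation of positive functions. *Proc. Amer. Math. Soc.* 34.
- Frazier, P., Powell, W. and Dayanik, S. (2008). A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.* 47.
- Fudenberg, D., Strack, P. and Strzalecki, T. (2018). Speed, accuracy, and the optimal timing of choices. *Amer. Econ. Rev.* 108.
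- Imbens, G., Qin, C. and Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.
- Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. Math.* 49.
- Kato, M. (2025). Minimax and Bayes optimal adaptive experimental design for treatment choice. arXiv preprint.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17.
- Komiyama, J., Ariu, K., Kato, M. and Qin, C. (2023). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.
- Liang, A., Mu, X. and Syrgkanis, V. (2022). Dynamically aggregating diverse information. *Econometrica* 90.
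- Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. Math.* 125.

## Appendix A. Preliminaries

**Lemma A.1.** Under Assumption 4.1, the following hold.

(a) Every experiment satisfies $|\beta_T(\mu)-\beta_T(\mu')|\le K\sqrt T\,|\mu-\mu'|$.

(b) If each treatment is surely observed at least $m$ times, the difference $\hat\Delta$ of sample means satisfies $\mathbb P_\mu(|\hat\Delta-\Delta|\ge s)\le4e^{-cms^2}$ for $0\le s\le|\mathcal M|$.

(c) Put $\mu^\pm=(x,x)\pm vT^{-1/2}(w_1(x),-w_0(x))$ and fix $M$. Uniformly over experiments, $x\in\mathcal M$ and $0<v\le M$ with $\mu^\pm\in\mathcal M^2$,
$$e_T(\mu^+)+e_T(\mu^-)\ge2\Phi(-v/S(x))-o(1).$$

(d) Consider a Neyman experiment, and let $Tr^2\to n>0$ and $x_T\to x$ in $\mathcal M$. Every subsequence has a further subsequence and a function $\varphi:\mathbb R^2\to[0,1]$ such that
$$\beta_T\big((x_T,x_T)+r\xi\big)-\mathbb E_\xi\varphi(y)\to0,$$
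uniformly over bounded $\xi$ for which the parameter lies in $\mathcal M^2$. Here the $y_d\sim N(\xi_d,\sigma_d^2(x)/(nw_d(x)))$ are independent. For the empirical success rule, $\varphi=\mathbf 1\{y_1>y_0\}$.

*Proof.* The log likelihood ratio of $\mu'$ to $\mu$ is the sum over rounds of
$$\{\theta_d(\mu_d')-\theta_d(\mu_d)\}(Y_i-\mu_d)-\mathrm{KL}(P_{d,\mu_d},P_{d,\mu_d'}),\qquad d=D_i. \tag{A.1}$$
Each divergence is at most $K|\mu-\mu'|^2$, so Pinsker's inequality gives (a).

The centered log moment generating functions are at most $K\lambda^2$ for $\lambda$ in a fixed neighborhood of zero. The maximal inequality for exponential martingales, with $\lambda$ a small multiple of $s$, gives (b).

For (c), it suffices to consider sequences along which $x$ and $v$ converge. Under $\mu^-$, each term (A.1) of the log likelihood ratio $\Lambda$ of $\mu^+$ has conditional variance $(4v^2/S^2+o(1))/T$ and conditional mean $-(2v^2/S^2+o(1))/T$. This is so whichever treatment is assigned. Third moments of the outcomes are uniformly bounded, so the martingale central limit theorem gives $\Lambda\Rightarrow N(-2v^2/S^2,4v^2/S^2)$. The sum of the errors is at least $\mathbb E_{\mu^-}\min(1,e^\Lambda)$, which tends to $2\Phi(-v/S)$.

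For (d), work under $(x_T,x_T)$ and put $y_{d,T}=r(nw_d)^{-1}\sum_{i:D_i=d}(Y_i-x_T)$. By Definition 3.1 and the martingale central limit theorem, $y_T$ converges to the stated normal law with $\xi=0$. For $\xi_T\to\xi$, (A.1) sums to
$$\sum_d nw_d\sigma_d^{-2}\big(\xi_dy_{d,T}-\xi_d^2/2\big)+o_P(1).$$
Take a subsequence on which $(y_T,\hat d_T)\Rightarrow(y,\hat d)$, and set $\varphi(y)=\mathbb P(\hat d=1\mid y)$. Le Cam's third lemma gives the claim along every convergent sequence $\xi_T$, and hence uniformly. The last assertion holds because the sample means are $x_T+r(y_{d,T}+o_P(1))$. ∎

**Overriding a choice.** Suppose a procedure has error probability $e$ and observes an estimate $\hat\Delta$ satisfying the bound in (b) with $m$ of order $r^{-2}$. To *override it at level $M$* is to choose by the sign of $\hat\Delta$ whenever $|\hat\Delta|>Mr/2$. For small $r$, the new error probability is at most
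$$e\,\mathbf 1\{|\Delta|\le Mr\}+\tau_M,\qquad \tau_M=4\exp\{-c\max(M,|\Delta|/r)^2\}. \tag{A.2}$$
Indeed, any error not counted by the first term requires $|\hat\Delta-\Delta|\ge\max(Mr,|\Delta|)/2$.

## Appendix B. Proofs of Theorems 5.1 and 6.1

Assume (1). Put
$$p_r(x)=\frac{\Pi([x-r,x])}{r},\qquad Q(r)=\|p_r\|_2^2=\frac1{r^2}\int_0^rC(v)\,dv .$$
Then $Q(2r)/Q(r)\to1$ and $C(r)\le4rQ(2r)$. Since $p_{2r}=\frac12\{p_r+p_r(\cdot-r)\}$ almost everywhere, the parallelogram law gives
$$\|p_{2r}-p_r\|_2^2=Q(r)-Q(2r).$$
Thus $\|p_{2^kr}-p_r\|_2^2=o(Q(r))$ for each fixed $k\in\mathbb Z$.

For $0<s\le Mr$ and $\lambda=2^kr$, we have
$$p_\lambda-p_\lambda(\cdot-s)=(s/\lambda)\{p_s-p_s(\cdot-\lambda)\},\qquad sp_s\le Mr\,p_{Mr}.$$
The norm of this difference is therefore at most $2^{1-k}M\sqrt{Q(Mr)}$. Letting $r\to0$ and then $k\to\infty$ yields
$$\sup_{|s|\le Mr}\|p_r(\cdot+s)-p_r\|_2^2=o(Q(r)). \tag{B.1}$$

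Extend $h$, $S$ and $\beta_T$ by projecting their arguments onto $\mathcal M$. Extend $w_1=1-w_0$ to $\mathbb R$ with a bounded continuous derivative and values in a compact subset of $(0,1)$.

**Lemma B.1.** Let $f:\mathbb R^2\to\mathbb R$ be bounded by $K$, be $(K/r)$-Lipschitz, and vanish for $|\Delta|\ge Mr$. Let $q$ be a fixed bounded, uniformly continuous function. Uniformly in $f$,
$$\int fq\,d(\Pi\otimes\Pi)=r\int q(x,x)p_r(x)^2\int f\big(x+w_1(x)rv,\;x-w_0(x)rv\big)\,dv\,dx+o(rQ(r)). \tag{B.2}$$

*Proof.* Both main terms are $O(\|q\|_\infty rQ(r))$. Approximating $q$ by Lipschitz functions and absorbing it into $f$, we may take $q=1$.

Replacing $\Pi$ by the density $p_{2^{-k}r}$ moves each coordinate by at most $2^{-k}r$. This changes the integral by $O(2^{-k}C((M+1)r))=O(2^{-k}rQ(r))$. Replacing that density by $p_r$ costs $o(rQ(r))$, because
$$\iint_{|x-y|\le Mr}|a(x)b(y)|\,dx\,dy\le2Mr\|a\|_2\|b\|_2 .$$

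Now substitute $\mu=(x+w_1(x)rv,\,x-w_0(x)rv)$. For small $r$, this is a diffeomorphism from $\{|v|<M\}$ onto $\{|\Delta|<Mr\}$, with absolute Jacobian $r(1+O(r))$. Substituting $v'=w_d(x)v$ for fixed $x$ and using (B.1) gives
$$\iint_{|v|\le M}|p_r(x\pm w_d(x)rv)-p_r(x)|^2\,dv\,dx=o(Q(r)).$$
By Cauchy–Schwarz, both density factors can be replaced by $p_r(x)$. Finally let $k\to\infty$. ∎

Take $r=T^{-1/2}$. Applying (B.2) to Lipschitz upper and lower approximations of the indicator in (2) gives
$$b_T\sim\frac{r^2}2\int h(x,x)S(x)^2p_r(x)^2\,dx\asymp r^2Q(r). \tag{B.3}$$

Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to one on $[0,M/2]$ and zero beyond $M$. For any experiment, Lemma A.1(a) lets us apply (B.2) with $q=h$ and
$$f=r^{-1}\{\Delta^+(1-\beta_T)+\Delta^-\beta_T\}\,\chi(|\Delta|/r).$$
Points $x$ within $O(r)$ of an endpoint of $\mathcal M$ carry $o(Q(r))$ of the mass of $p_r^2$. This follows from (B.1), since a shift of order $r$ takes them outside the support of $p_r$. At the remaining points of that support, Lemma A.1(c) bounds the inner integral in (B.2) below by
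$$2\int_0^\infty\chi(v)\,v\,\Phi(-v/S(x))\,dv-o(1). \tag{B.4}$$
As $M\to\infty$, the main term tends to $S(x)^2/2$ uniformly in $x$. With (B.3), this proves Theorem 5.1.

For the experiment in Theorem 6.1, Lemma A.1(d) shows that the inner integral equals (B.4) up to $o(1)$. It remains to bound the regret removed by $\chi$. Condition (1) implies $C(2s)\le KC(s)$ for all $s>0$. By Lemma A.1(b), the removed regret is at most
$$KrC(r)\sum_{i:\,2^i\ge M/4}(2K)^{i}e^{-c4^i}.$$
Here $rC(r)=O(b_T)$, and the sum tends to zero as $M\to\infty$. This proves Theorem 6.1. ∎

## Appendix C. The Gaussian model and proof of Theorem 7.1

Put $t=S^2/n$. Under the Neyman sizes, $y_d\sim N(x_d,w_dt)$. For tempered $G$, the function $u_{\mathbf k}(y)$ is smooth in $(\mathbf k,y)$. Its derivatives grow at most polynomially in $y$, locally uniformly in $\mathbf k$. In particular, $g_j$ is continuous.

### C.1 Consequences of zero gain

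**Lemma C.1.** Let $G$ be tempered, with positive mass on both sides of the diagonal. Fix $n$, and suppose that $g_{(n,\varepsilon,d)}\equiv0$ for all $\varepsilon$ and $d$. Then the zero set of $u=u_{\mathbf n}$ is a line of slope $\pm1$, on which $|\partial_1u|=|\partial_0u|>0$.

*Proof.* The statistics $D=y_1-y_0$ and $U=w_0y_1+w_1y_0$ are independent given $x$. Hence $e^{D^2/2t}u$ is a positive constant times
$$\int\operatorname{sgn}(\Delta)\,e^{(D\Delta-\Delta^2/2)/t}\,\phi_{w_1w_0t}(U-w_0x_1-w_1x_0)\,G(dx).$$
This has a positive derivative in $D$ and tends to $\pm\infty$ as $D\to\pm\infty$. So the zero set is a smooth graph over $U\in\mathbb R$, and $\nabla u\ne0$ on it.

Let $u(y)=0$ and $\varepsilon\to0$. For $\mathbf k\in\{\mathbf n,\mathbf n'\}$, Taylor's formula gives
$$u_{\mathbf k}(y+\zeta_{\mathbf k})=\nabla u(y)\cdot\zeta_{\mathbf k}+O(\varepsilon)\quad\text{in }L^1 .$$
Coordinate $a$ of $\zeta_{\mathbf k}$ has variance $(S/n)^2(k_a-n_a^\circ)(1+O(\varepsilon))$. Therefore
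$$V_{\mathbf n}(y)=\sqrt{\frac{t\varepsilon}{2\pi}}\sqrt{w_1(\partial_1u)^2+w_0(\partial_0u)^2}+O(\varepsilon),\qquad V_{\mathbf n'}(y)=\sqrt{\frac{t\varepsilon}{2\pi}}\,|\partial_du|+O(\varepsilon).$$
Since $V_{\mathbf n'}\le V_{\mathbf n}$ for both values of $d$, we get $|\partial_1u|=|\partial_0u|$. The ratio $\partial_1u/\partial_0u$ is continuous on the connected zero set, so it is constant there. ∎

**Lemma C.2.** Let $\sigma_1\ne\sigma_0$. Let $G=|\Delta|\,\nu_1\otimes\nu_0$ have positive mass on both sides of the diagonal, with $\nu_1,\nu_0$ tempered. Suppose $g_j\equiv0$ for all $j$ whose budget lies in some open interval. Then there are constants $\alpha,\gamma_1,\gamma_0$ such that
$$\nu_d(dx)\propto\exp(\alpha x^2/w_d+\gamma_dx)\,dx .$$

*Proof.* Put $f_d(y,t)=(\nu_d*\phi_{w_dt})(y)$. The posterior mean of $x_d$ is $m_d=y+w_dt\,\partial_y\log f_d$. It is nondecreasing in $y$, and
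$$u=f_1(y_1,t)f_0(y_0,t)\{m_1(y_1,t)-m_0(y_0,t)\}.$$
By Lemma C.1, the derivatives $\partial_ym_d$ are positive, and
$$m_1(y,t)=m_0(y+z(t),t)\quad\text{for all }y, \tag{C.1}$$
for some $z(t)$. The implicit function theorem shows that $z$ is smooth.

We have $\partial_tf_d=\frac{w_d}2\partial_y^2f_d$. By the Hopf–Cole transformation, $(y-m_d)/t$ solves Burgers' equation with viscosity $w_d/2$. Equivalently,
$$\partial_tm_d+\frac{y-m_d}t\,\partial_ym_d=\frac{w_d}2\,\partial_y^2m_d .$$
Insert (C.1) and subtract the two equations. This gives
$$\partial_y^2m_1=k(t)\,\partial_ym_1,\qquad k(t)=\frac{2\{z'(t)-z(t)/t\}}{w_1-w_0}.$$

Suppose $k=k(t)\ne0$, and put $s=w_1t$. Then $m_1=A+\lambda kse^{ky}$ for some $A$ and $\lambda>0$. Also
$$m_1=s\,\partial_y\log\int e^{(xy-x^2/2)/s}\,\nu_1(dx).$$
Uniqueness of Laplace transforms gives
$$e^{-x^2/2s}\,\nu_1(dx)\propto\sum_{i\ge0}\frac{\lambda^i}{i!}\,\delta_{A+ib},\qquad b=ks .$$
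The support of $\nu_1$ determines $A$ and $b$. The second difference in $i$ of $\log(i!\,\nu_1\{A+ib\})$ equals $b^2/s$, which determines $t$. So $k(t)\ne0$ for at most one $t$.

Take any other $t$. Then $m_1$ and $m_0$ are affine in $y$, with a common slope $\kappa>0$. By Laplace uniqueness, $e^{-x^2/2w_dt}\nu_d$ is proportional to a normal law with variance $\kappa w_dt$. This is the claim, with $\alpha=(1-1/\kappa)/(2t)$. ∎

### C.2 Proof of Theorem 7.1

Necessity in (i) follows from Lemmas 3.2 and C.1.

For sufficiency, let the line be $y_1-\varsigma y_0=z$, with $\varsigma=\pm1$. Put
$$\xi=x_1-\varsigma x_0,\qquad\eta=w_0x_1+\varsigma w_1x_0 .$$
The statistics $D=y_1-\varsigma y_0$ and $w_0y_1+\varsigma w_1y_0$ are independent normals with means $\xi$ and $\eta$, and $D$ has variance $t$. Gaussian convolution is injective on finite signed measures. Hence the vanishing of $u$ on the line implies
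$$\mathbb E_H[\Delta\,\phi_t(z-\xi)\mid\eta]=0\quad\text{almost surely}. \tag{C.2}$$

Now reveal $\eta$ to the experimenter, which cannot increase the optimal regret. We have $x_1=\eta+w_1\xi$ and $\varsigma x_0=\eta-w_0\xi$. A batch of size $q$ from either treatment is therefore equivalent to an observation $N(\xi,S^2/q)$. Thus every design has a sufficient statistic with law $N(\xi,t)$, which is the law of $D$.

Since $\Delta=(1-\varsigma)\eta+(w_1+\varsigma w_0)\xi$, the posterior mean of $\Delta$ given $(\eta,D)$ is monotone in $D$, in a direction that does not depend on $\eta$. By (C.2), it vanishes at $D=z$. A threshold rule at $z$ is therefore optimal when $\eta$ is revealed. The Neyman experiment can use this rule without knowing $\eta$, which proves (i).

In (ii), necessity follows from Lemma C.2, because integrability forces $\alpha<0$. Conversely, if the prior variances are $\kappa w_d$, both posterior means have slope $\kappa/(\kappa+t)$, and (i) applies. ∎

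### C.3 Limits of i.i.d. priors

Put $\omega(x)=(1+|x_1|+|x_0|)^{-5}$. For a finite, compactly supported measure $\nu$ on $\mathbb R$, write $G_\nu=|\Delta|\,\nu\otimes\nu$. Let $\mathcal K$ be the vague closure of $\{G_\nu:\int\omega\,dG_\nu\le1\}$. It is compact and metrizable. Its members are symmetric in the two coordinates and satisfy $\int\omega\,dG\le1$.

By this symmetry, the Gaussian kernel in $u_{\mathbf k}$ may be replaced by its antisymmetric part in $(x_1,x_0)$. The integrand then becomes continuous, including on the diagonal, and it is $o(\omega)$ at infinity. So $u_{\mathbf k}(y)$ is jointly continuous in $(G,\sigma,y)$ for $G\in\mathcal K$, and it is bounded by $K(1+|y|)^5$, locally uniformly in $\sigma$. By dominated convergence,
$$\Gamma_{j,L}(G,\sigma)=\int_{[-L,L]^2}g_j\,dy$$
is continuous in $(G,\sigma)$.

**Lemma C.3.** Let $G\in\mathcal K$ and $\sigma_1\ne\sigma_0$. If $g_j\equiv0$ for all $j$, then off the diagonal $G=b\,|\Delta|\,dx_1dx_0$ for some $b\ge0$.

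*Proof.* We may assume that $G$ has mass off the diagonal. Let $G_{\nu_k}\to G$.

*Case 1: the $\nu_k$ are bounded on every compact set.* Then $G=|\Delta|\,\nu\otimes\nu$ for a vague limit $\nu$, which is tempered because $\int\omega\,dG\le1$. Apply Lemma C.2 with $\nu_1=\nu_0=\nu$. Since $w_1\ne w_0$, we get $\alpha=0$. Temperedness then forces $\gamma_d=0$.

*Case 2: they are not.* Along a subsequence, there is a point whose every neighborhood has mass tending to infinity. Translate it to $0$. The $G_{\nu_k}$ are locally bounded, so $\nu_k(A)\to0$ for every compact $A\not\ni0$.

Put $M_k=\nu_k([-1,1])$. Then $\nu_k/M_k\to\delta_0$ vaguely, and $M_k\nu_k(A)$ is bounded for each such $A$. Along a further subsequence, $M_k\nu_k\to\nu$ vaguely on $\mathbb R\setminus\{0\}$. Off the diagonal, therefore,
$$G=|\Delta|\,(\nu\otimes\delta_0+\delta_0\otimes\nu),\qquad\nu\ne0 .$$
Now $u$ is a positive function times $L_1(y_1)-L_0(y_0)$, where
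$$L_d(y)=\int x\,e^{(xy-x^2/2)/(w_dt)}\,\nu(dx)$$
is strictly increasing. Lemma C.1 gives $L_1(y)=L_0(y+z(t))$ for all $y$ and $t$.

Let $\lambda_d$ be the image of $w_d^{-1}x^2\nu(dx)$ under $x\mapsto x/w_d$. Differentiating in $y$ and using Laplace uniqueness, we obtain
$$\frac{d\lambda_1}{d\lambda_0}(\xi)=\exp\Big\{\frac{z(t)\xi+(w_1-w_0)\xi^2/2}{t}\Big\}.$$
Comparing $t=1$ with $t=2$ shows that $\lambda_1$ and $\lambda_0$ are concentrated at a single common point $\xi_*\ne0$. Then $\nu$ is concentrated both at $w_1\xi_*$ and at $w_0\xi_*$. This is impossible, so Case 2 does not occur. ∎

**Lemma C.4.** Let $\Sigma$ be a compact subset of $\{\sigma\in(0,\infty)^2:\sigma_1\ne\sigma_0\}$. Let $\psi\in C_c((0,\infty))$ satisfy $\int\psi(v)v\,dv=0$, and let $\gamma>0$. There are a finite set $J$ of indices and a constant $K$ such that, for all $\nu$ and all $\sigma\in\Sigma$,
$$\Big|\int\psi(|\Delta|)\,dG_\nu\Big|\le2\gamma\int(1+|\Delta|)^{-4}\,dG_\nu+K\sum_{j\in J}\operatorname{Gain}_j(G_\nu,\sigma).$$

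*Proof.* Choose $\chi\in C_c(\mathbb R)$ with integral one, and put $\Psi(G)=\int\psi(|\Delta|)\chi(x_1)\,dG$. By Lemma C.3, the compact set $\{|\Psi|\ge\gamma\}\subset\mathcal K\times\Sigma$ is covered by the open sets $\{\Gamma_{j,L}>0\}$. A finite subcover gives $J$, $L$ and $K$ such that $|\Psi|\le\gamma+K\sum_{j\in J}\Gamma_{j,L}$ on $\mathcal K\times\Sigma$. By homogeneity,
$$|\Psi(G_\nu)|\le\gamma\int\omega\,dG_\nu+K\sum_{j\in J}\Gamma_{j,L}(G_\nu,\sigma)\quad\text{for all }\nu .$$
Apply this to every translate of $\nu$ and integrate over the shift $z$. The integral of $\Psi$ is $\int\psi(|\Delta|)\,dG_\nu$. The integral of $\Gamma_{j,L}$ is at most $2L\operatorname{Gain}_j$. Finally, $\int\omega(x_1-z,x_0-z)\,dz\le2(1+|\Delta|)^{-4}$. ∎

## Appendix D. Proof of Theorem 5.2

### D.1 Transfer to the original model

This subsection allows $\Pi$ to have atoms. Put
$$F(r)=\int|\Delta|\,\mathbf 1\{|\Delta|\le r\}\,d(\Pi\otimes\Pi).$$
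Call a sequence $r\to0$ *regular* if $F(r)>0$ and $F(\lambda r)\le K\lambda^3F(r)$ for all $\lambda\ge1$, with $K$ fixed. Along such a sequence, let
$$\mathbb G=\frac{|\Delta|\,\Pi\otimes\Pi}{F(r)},\qquad A_M=\{|\Delta|\le Mr\},\quad M\ge1 .$$
Summing over dyadic ranges of $|\Delta|/r$ gives
$$\mathbb G(A_M)\le KM^3,\qquad\int(1+|\Delta|/r)^{-4}\,d\mathbb G\le K,\qquad\lim_{M\to\infty}\sup_r\int\tau_M\,d\mathbb G=0. \tag{D.1}$$
Also $B_T(\delta)=F(r)\int e_Th\,d\mathbb G$. If $Tr^2\to n>0$, equal allocation and Lemma A.1(b) show that $B_T^{(3)}=O(F(r))$.

We next localize so that the variances are nearly constant. Put $\ell=\sqrt r$ and $I_z=[z-\ell/2,z+\ell/2]$. Let $\bar z$ be the point of $\operatorname{supp}\Pi$ nearest to $z$, the smaller one in case of a tie. Set $\sigma_z=(\sigma_1(\bar z),\sigma_0(\bar z))$ and $h_z=h(\bar z,\bar z)$. Let $G_z$ be the image of $\mathbb G|_{I_z^2}$ under $\mu\mapsto\mu/r$. It has the form $G_\nu$.

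Write $\langle f_z\rangle=\ell^{-1}\int f_z\,dz$. Then
$$\big\langle\mathbf 1\{\mu\in I_z^2\}\big\rangle=(1-|\Delta|/\ell)^+ . \tag{D.2}$$

**Lemma D.1.** Let the sequence $r$ be regular, let $j=(n,\varepsilon,d)$, and let $Tr^2\to n$. Every Neyman experiment satisfies
$$\frac{B_T(\delta)-B_T^{(3)}}{F(r)}\ge(\min h)\,\big\langle\operatorname{Gain}_j(G_z,\sigma_z)\big\rangle-o(1).$$

*Proof.* Only those $z$ for which $I_z$ meets $\operatorname{supp}\Pi$ contribute. For them, $h_z$ and $\sigma_z$ agree with their values at any $\mu\in\mathcal M^2\cap I_z^2$ up to a uniform $o(1)$.

*Step 1: a lower bound for $\delta$.* Fix $M$ and a positive integer $L$. For $i\in\mathbb Z$, consider the window
$$\{\mu\in\mathcal M^2\cap I_z^2:\ \|\mu/r-(i,i)\|_\infty\le L+M\}.$$
There is a choice rule $\varphi_{z,i}$ for the Gaussian Neyman sizes with parameters $(n,\sigma_z)$ such that $\mathbb E_{\mu/r}\varphi_{z,i}=\beta_T(\mu)+o(1)$ on this window, uniformly in $(z,i)$. Otherwise a sequence of windows on which the approximation fails would contradict Lemma A.1(d). For empty windows, take any rule.

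We join these rules using $\kappa_i(s)=L^{-1}(1-|s-i|/L)^+$. These weights satisfy $\sum_i\kappa_i=1$ and $\sum_i|\kappa_i(s)-\kappa_i(s')|\le2|s-s'|/L$. Put
$$\varphi_z(y)=\sum_i\kappa_i(y_1)\,\varphi_{z,i}(y).$$
Replacing $\kappa_i(y_1)$ by $\kappa_i(\mu_1/r)$ changes its expectation by at most $K/L$. Hence
$$|\mathbb E_{\mu/r}\varphi_z-\beta_T(\mu)|\le K/L+o(1)\quad\text{on }\mathcal M^2\cap I_z^2\cap A_M .$$

Override $\varphi_z$ at level $M$, using $\hat\Delta=r(y_1-y_0)$. By (A.2),
$$R(G_z,\sigma_z)\le\int_{I_z^2}\big\{(e_T+K/L+o(1))\mathbf 1_{A_M}+\tau_M\big\}\,d\mathbb G .$$
Multiply by $h_z$, average in $z$, and use (D.1) and (D.2). Letting $L\to\infty$ and then $M\to\infty$ gives
$$B_T(\delta)/F(r)\ge\big\langle h_zR(G_z,\sigma_z)\big\rangle-o(1). \tag{D.3}$$

*Step 2: a three-stage competitor.* First take $\lceil T^{3/4}\rceil$ observations of treatment 1. Let $Z$ be their mean plus independent uniform noise on $[-\ell/2,\ell/2]$. The expected absolute error of the mean is $O(T^{-3/8})=o(\ell)$. So the law of $Z$ is within $o(1)$ in total variation of the uniform law on $I_{\mu_1}$, uniformly in $\mu$.

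Given $Z=z$, run the switching experiment for $(G_z,\sigma_z)$ with the remaining $T'$ rounds. Replace a batch of size $q$ by $\lfloor qT'/n\rfloor$ fresh observations. In place of its Gaussian mean, use the observed mean divided by $r$, plus independent $N(0,a^2)$ noise, where $a>0$ is fixed. Leftover rounds are ignored.

At most five batches can be called for: two initial ones, two that complete the Neyman sizes, and one for switching. Their centered, rescaled means obey the central limit theorem uniformly in the parameter. The added noise turns weak convergence into convergence of densities, and hence into convergence in total variation. So, uniformly over $\mu\in\mathcal M^2\cap I_z^2$, their joint law is within $Ka^2+o(1)$ of its law in the Gaussian model at $x=\mu/r$.

Let $e_z$ be the error probability of the Gaussian switching experiment. For $\mu\in A_M$ in the support of the prior, our experiment errs with probability at most
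$$\big\langle\mathbf 1\{\mu\in I_z^2\}\,e_z(\mu/r)\big\rangle+Mr/\ell+Ka^2+o(1).$$
Override it at level $M$, using the means of the two initial batches without added noise. Integrate against $h\,d\mathbb G$ and apply (A.2), (D.1) and Lemma 3.2. Letting $a\to0$ and then $M\to\infty$ gives
$$B_T^{(3)}/F(r)\le\big\langle h_z\{R(G_z,\sigma_z)-\operatorname{Gain}_j(G_z,\sigma_z)\}\big\rangle+o(1).$$
Subtract this from (D.3). ∎

### D.2 Completion of the proof

Assume the conditions on $\Pi$ and the variances in Theorem 5.2. Suppose a Neyman experiment satisfies $\limsup_TB_T(\delta)/B_T^{(3)}\le1$. We prove (1).

*Step 1: gaps along regular sequences.* Lemma D.1 with $T=\lceil n/r^2\rceil$ gives $\langle\operatorname{Gain}_j(G_z,\sigma_z)\rangle\to0$ for every $j$. Apply Lemma C.4 to $(G_z,\sigma_z)$ and average in $z$. By (D.1) and (D.2), and since $\gamma$ is arbitrary,
$$\int\psi(|\Delta|/r)\,d\mathbb G\to0$$
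for every $\psi$ as in that lemma. So every vague limit on $[0,\infty)$ of the image of $\mathbb G$ under $|\Delta|/r$ is proportional to $v\,dv$ on $(0,\infty)$. Since $\mathbb G(A_1)=1$, the limit has the form
$$a\,\delta_0+2(1-a)\,v\,dv,\qquad0\le a\le1. \tag{D.4}$$

*Step 2: regular sequences exist.* Put $r_k=2^{-k}$ for $k\in\mathbb Z$. Call $k$ *good* if $8^kF(r_k)\ge8^iF(r_i)$ for all $i\le k$. Good indices tending to infinity give a regular sequence.

If there were only finitely many positive good indices, $8^kF(r_k)$ would be bounded. Since $\Pi$ is atomless, we would have
$$C(r_k)\le\sum_{i\ge k}F(r_i)/r_{i+1}=O(r_k^2).$$
But cutting $\mathcal M$ into $O(1/r)$ intervals of length at most $r$ and applying Cauchy–Schwarz gives $C(r)\ge cr$. Hence there are arbitrarily large good indices.

*Step 3: all large indices are good.* Define $a_k$ by $F(r_{k+1})/F(r_k)=a_k+(1-a_k)/4$. Along good indices, (D.4) shows that the distance from $a_k$ to $[0,1]$ tends to zero and that
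$$F(\lambda r_k)/F(r_k)=a_k+(1-a_k)\lambda^2+o(1)\quad\text{for each }\lambda>0. \tag{D.5}$$
In particular, $F(r_{k+1})\ge F(r_k)/5$ for large good $k$, so $k+1$ is also good. By induction, all large $k$ are good.

*Step 4: the atom in (D.4) vanishes.* Taking $\lambda=1/4$ in (D.5) gives
$$a_{k+1}=\frac{4a_k}{1+3a_k}+o(1).$$
On any interval $[\gamma,3/4]$ with $\gamma>0$, the map $a\mapsto4a/(1+3a)$ exceeds $a$ by a fixed amount. It sends $[3/4,1]$ into $[12/13,1]$. So if $\limsup a_k>0$, then eventually $a_k\ge3/4$, and hence $F(r_{k+1})\ge\frac34F(r_k)$. This contradicts $F(r)\le r$. Thus $a_k\to0$.

By monotonicity of $F$, the convergence in (D.5) is locally uniform in $\lambda$. Hence $F(\lambda r)/F(r)\to\lambda^2$ as $r\downarrow0$. Since $C(0)=0$, integration by parts and Karamata's theorem give
$$C(r)=\frac{F(r)}r+\int_0^r\frac{F(v)}{v^2}\,dv\sim\frac{2F(r)}r .$$
This proves (1). ∎

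## Appendix E. Proof of Theorem 5.3

Put $r=T^{-1/2}$.

**(i)** In the beta case, assume $a\le b$ (the other case is symmetric), and let $x_*$ be the left endpoint. In the mixture case, let $x_*$ be the atom. Then $F(r)$ is asymptotic to $cr^{1+2a}$ or $cr^2$, respectively, so the sequence $r$ is regular.

Take any $z=z_T$ with $|z-x_*|\le\ell/4$, and recenter $G_z$ at $(x_*,x_*)/r$. It converges vaguely to a measure $G^*$ that is a positive multiple of
$$|\Delta|(x_1x_0)^{a-1}\mathbf 1\{x_1,x_0>0\}\,dx_1dx_0\qquad\text{or}\qquad|\Delta|\,(dx_1\otimes\delta_0+\delta_0\otimes dx_0).$$
By (D.1), the integrals of $\omega$ stay bounded, so a fixed multiple of the sequence lies in $\mathcal K$.

By Lemma C.3, some $\Gamma_{j,L}(G^*,\sigma(x_*))$ is positive. Dilations map $G^*$ to multiples of itself, so we may take the budget in $j$ to be $n=1$. By continuity of $\Gamma_{j,L}$, the quantity $\operatorname{Gain}_j(G_z,\sigma_z)$ is bounded away from zero for all such $z$ and all large $T$. Lemma D.1 now gives $B_T(\delta)-B_T^{(3)}\ge cF(r)$, while $B_T^{(3)}=O(F(r))$.

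**(ii)** The probability densities in $L^q(\mathcal M)$ form a complete metric space. For fixed $T$, both $B_T^{\mathrm N}$ and $B_T^*$ are Lipschitz in the density for the $L^1$ norm. Hence
$$O_k=\{p:\ B_T^{\mathrm N}>kB_T^*\text{ for some }T\ge k\}$$
is open. By Baire's theorem, it suffices to approximate every bounded density $p$ by members of $O_k$.

Fix an interior point $x_*$ and constants $a>1>\varepsilon>0$. Put $m=\sqrt r\log(1/r)$. Let $p_T$ give weight $1-2m$ to $p$, and weight $m$ to the uniform density on each of
$$[x_*,\,x_*+\varepsilon r]\quad\text{and}\quad[x_*+ar,\;x_*+(a+\varepsilon)r].$$
Then $\|p_T-p\|_q=O(r^{1/q-1/2}\log(1/r))\to0$.

Put $I(v)=v/\sigma_1^2(x_*)+(1-v)/\sigma_0^2(x_*)$. With shares $(v,1-v)$, the smallest average error in the Gaussian test of $(a,0)$ against $(0,a)$ is $\Phi(-a\sqrt{I(v)}/2)$. Counting only pairs of means in different intervals, Lemma A.1(a) and (d) give, under $p_T$,
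$$B_T^{\mathrm N}\ge2m^2r\Big\{a\,\Phi\big(-\tfrac a2\sqrt{I(w_1(x_*))}\big)-Ka\varepsilon-o(1)\Big\}.$$

Since the variances differ, some $v\in(0,1)$ has $I(v)>I(w_1(x_*))$. Use the fixed shares $(v,1-v)$. Apply the Gaussian likelihood ratio test to the sample means, centered at $x_*$ and divided by $r$, and override it at level $M$.

When at least one mean is drawn from $p$, the gap has a bounded density. By (A.2), such pairs contribute $O(M^2r^2)=o(m^2r)$. Pairs in the same interval contribute at most $2m^2\varepsilon r$. The central limit theorem, Lemma A.1(a) and (A.2) handle the remaining pairs, and give
$$B_T^*\le2m^2r\Big\{a\,\Phi\big(-\tfrac a2\sqrt{I(v)}\big)+Ka\big(\varepsilon+e^{-cM^2}\big)+o(1)\Big\}.$$

Choose $a$ so large that the ratio of the two normal tails exceeds $2k$. Then choose $\varepsilon$ small and $M$ large. It follows that $p_T\in O_k$ for all large $T$. ∎
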